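\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\phi{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{hp}{Assumption}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\title{Order Reduction of Strang Splitting as a Single Removable Term:\\
Symmetric Markov Diffusion with Pointwise Reaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the error of Strang splitting with step size $\tau$, up to $O(\tau^2)$, for stiff equations $\dot X=AX+XA^\top+G(t,X)$. We assume that $A$ is symmetric with nonnegative off-diagonal entries and nonpositive row sums, that $G$ applies a bounded function with four bounded derivatives entrywise, and that $X(0)$ and $\dot X(0)$ have bounded entries. No compatibility condition is imposed. In the normalized Frobenius norm, the error at time $T$ is an explicit linear operator applied to $G(T,X(T))$, plus a remainder $C\tau^2$ whose constant is independent of $A$ and of its size. Hence compatibility at the output time is necessary and sufficient for order two, and one correction at the output restores order two when it fails. The correction can be evaluated in factored form and also applies to low-rank splitting, up to the low-rank approximation error. The formula extends to symmetric sub-Markov semigroups, including diffusions with measurable coefficients on arbitrary bounded domains. With an additional logarithm, it holds for systems with unequal diffusion constants and, for discrete problems satisfying two heat kernel bounds, in the maximum norm.
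\end{abstract}

\section*{Introduction}

The subject of this paper is the time integration of
\begin{equation}\label{eq}
\dot X(t)=AX(t)+X(t)A^\top+G(t,X(t)),\qquad X(0)=X^0\in\R^{m\times m},
\end{equation}
where $A$ is a discretized diffusion operator and $G$ is a non-stiff reaction term. Splitting suits this equation because the stiff flow $X\mapsto\ee^{tA}X\ee^{tA^\top}$ preserves rank, so that dynamical low-rank approximation \cite{KL} is needed only for the reaction. Ostermann, Piazzola and Walach \cite{OPW} analyzed the resulting Lie--Trotter method. Scalone and Guglielmi \cite{SG} combined Strang splitting with the midpoint BUG integrator of \cite{BUG2}. They bound the time error by $C\tau^2(1+|\log\tau|)$ under the compatibility condition
\begin{equation}\label{comp}
\|AG(t,X(t))+G(t,X(t))A^\top\|\le C,\qquad 0\le t\le T,
\end{equation}
with $C$ independent of $m$, and they observe a loss of order without it. The condition is restrictive: for the Dirichlet Laplacian it already excludes a constant source.

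This loss of order has a long history \cite{HV}. For incompatible Dirichlet problems the observed order is $5/4$ in $L^2$ and one in the maximum norm; see \cite{FOS} for linear and \cite{EO1} for semilinear equations. Order two can be restored by moving a correction term between the subproblems \cite{EO1,EO2}, by changing their boundary values \cite{ACR}, or by inserting corrector flows \cite{BV}. A corrected third-order method is given in \cite{Hab}. For sources independent of the solution, a Crank--Nicolson diffusion step also avoids the reduction \cite{BBV}. All these remedies act in every step, and the boundary corrections are analyzed for smooth coefficients and data. Those that alter the stiff substep give up the rank preservation that motivated splitting \eqref{eq}.

We show that, for a large class of problems, the time stepping need not be changed. Let $A$ be symmetric with nonnegative off-diagonal entries and nonpositive row sums. Let $G$ apply a bounded function with four bounded derivatives entrywise, and let the entries of $X(0)$ and $\dot X(0)$ be bounded. Then the Strang approximation $X^N$ at $T=N\tau$ satisfies
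\begin{equation}\label{intro}
X^N-X(T)=\tau\sum_{n=0}^{N-1}\ee^{(n+\frac12)\tau A}G_T\,\ee^{(n+\frac12)\tau A}
-\int_0^T\ee^{sA}G_T\,\ee^{sA}\dd s+O(\tau^2),
\end{equation}
where $G_T=G(T,X(T))$. The remainder is measured in the norm $\|\cdot\|_F/m$, and its constant does not depend on $A$ or $m$. In other words, the error for the nonlinear problem is, up to $O(\tau^2)$, the error for the Lyapunov equation with constant source $G_T$. This determines the order of the method in every case. In particular, \eqref{comp} is needed only at $t=T$, it is necessary there, and the logarithm can be dropped. Subtracting the explicit term once, at the output, gives order two without \eqref{comp}. To our knowledge, no such formula was available for nonlinear problems of this type.

The difficulty is that every step carries an error of size up to $\tau$, which the reaction feeds back into the solution. For a general symmetric negative semidefinite $A$ this feedback is of first order, and \eqref{intro} is false (Section~\ref{sec:nec}). The sign conditions on $A$ give a chain rule and a product rule. With them we show that the linearized reaction, applied to the solution of the \emph{adjoint} problem, automatically satisfies an integrated compatibility condition in $L^1$. This is paired with a first-order error bound in $L^\infty$.

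Correcting only the output is in the spirit of Butcher's effective order \cite{But}. Lubich and Ostermann \cite{LO} showed that order reduction of Runge--Kutta methods is localized near the boundary. We use the quadrature view of splitting errors \cite{JL,EO1}, parabolic duality \cite{Tho}, a scaling argument for time regularity \cite{Ang}, the carr\'e du champ \cite{BGL}, and a logarithmic test function in the manner of Nash \cite{Nash}.

Section~\ref{sec:method} describes the problems and the method. Section~\ref{sec:conv} contains the results and their proofs. Section~\ref{sec:ex} treats model problems that show the sharpness of the rates and the role of the hypotheses.

\section{A corrected Strang splitting for stiff matrix differential equations}\label{sec:method}

\subsection{The class of problems}

The analysis does not use the tensor structure of \eqref{eq}, so we work on a finite set $\Omega$ with positive weights $\mu(x)$ of total mass one. Consider the operators
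\begin{equation}\label{markov}
Lw(x)=\sum_{y}a(x,y)\bigl(w(y)-w(x)\bigr),\qquad \Lambda w=Lw-kw,
\end{equation}
where $a\ge0$, $k\ge0$ and $\mu(x)a(x,y)=\mu(y)a(y,x)$. For $u(t):\Omega\to\R^\ell$ we study
\begin{equation}\label{sys}
\dot u=\A u+Dk\,b(t)+G(t,u),\qquad u(0)=u^0,
\end{equation}
with $D=\operatorname{diag}(d_1,\dots,d_\ell)$, $d_i>0$, $(\A u)_i=d_i\Lambda u_i$, and
\[
G(t,u)(x)=f\bigl(t,c(x),u(x)\bigr)+q(t,x).
\]
The function $k$ describes the coupling to the boundary and $b$ the boundary values. The field $c:\Omega\to\R^{\ell'}$ allows the reaction to depend on position, and $q$ is a source without spatial regularity. Each of $b$, $c$, $q$ may be zero.

We use the norms $\|w\|_p=(\sum_{i,x}\mu(x)|w_i(x)|^p)^{1/p}$, the maximum norm $\|\cdot\|_\infty$, and the inner product belonging to $\|\cdot\|_2$. The semigroup $E(t)=\ee^{t\A}$ is self-adjoint, preserves positivity, and is contractive in all these norms. For scalar functions put
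\[
\Gamma(v,w)(x)=\sum_y a(x,y)\bigl(v(y)-v(x)\bigr)\bigl(w(y)-w(x)\bigr),
\]
and for vector-valued $z$ put $\Gamma(z)=\sum_i\Gamma(z_i,z_i)$. Direct computation gives
\begin{equation}\label{rules}
\Lambda1=-k,\qquad L(vw)=vLw+wLv+\Gamma(v,w),\qquad \ip{\Gamma(v,w)}{1}=-2\ip{Lv}{w}.
\end{equation}

If $A$ is symmetric with nonnegative off-diagonal entries and nonpositive row sums, then $\Lambda X=AX+XA$ has the form \eqref{markov} on $\Omega=\{1,\dots,m\}^2$ with $\mu=m^{-2}$. Thus \eqref{eq} is the case $\ell=1$, $d_1=1$, $b=0$, and $\|X\|_2=\|X\|_F/m$. We call this \emph{the matrix case}.

\subsection{Splitting and the output correction}

Let $T=N\tau$, $t_n=n\tau$ and $s_n=t_n+\tau/2$. Write $\Phi_n$ for the flow of $\dot w=G(t,w)$ from $t_n$ to $t_{n+1}$. One Strang step $u^n\mapsto u^{n+1}$ solves $\dot w=\A w+Dkb(t)$ on $[t_n,s_n]$, applies $\Phi_n$, and solves the linear problem again on $[s_n,t_{n+1}]$. In the matrix case,
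\[
X^{n+1}=E(\tau/2)\,\Phi_n\bigl(E(\tau/2)X^n\bigr),\qquad E(t)X=\ee^{tA}X\ee^{tA}.
\]
The defect of the midpoint rule for the semigroup is
\begin{equation}\label{D}
\D=\tau\sum_{n=0}^{N-1}E(s_n)-\int_0^TE(s)\dd s=-\tau\,\chi(-\tau\A)\bigl(I-E(T)\bigr),
\end{equation}
where summing the geometric series gives $\chi(0)=0$ and
\begin{equation}\label{chi}
\chi(\xi)=\frac1\xi-\frac1{2\sinh(\xi/2)}\asymp\frac{\xi}{(1+\xi)^2},\qquad \xi>0.
\end{equation}
Here $\asymp$ denotes two-sided bounds. They hold because $\chi$ is positive and behaves like $\xi/24$ at zero and like $1/\xi$ at infinity. The \emph{corrected output} is
\begin{equation}\label{post}
\widehat u^N=u^N-\D\,G(T,u^N).
\end{equation}
If the integration continues beyond $T$, it continues from $u^N$.

\subsection{The low-rank version}\label{sec:lr}

In the matrix case, the method of \cite{SG} replaces $\Phi_n$ by a low-rank integrator $\widetilde\Phi_n$:
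\[
Y^{n+1}=E(\tau/2)\,\widetilde\Phi_n\bigl(E(\tau/2)Y^n\bigr).
\]
We evaluate the correction in factored form as follows. Let $\nu$ be the signed measure on $[0,T]$ consisting of masses $\tau$ at the points $s_n$ minus Lebesgue measure, so that $\D=\int E\dd\nu$. Put $M=\lceil\log_2(2+1/\tau)\rceil$. In each interval $(2^{-i}T,2^{1-i}T]$, $1\le i\le2M$, take the $M$ Chebyshev nodes. The weight of a node is the $\nu$-integral of its Lagrange polynomial over that interval. This gives $2M^2$ nodes $\sigma_j$ and weights $w_j$, independent of $A$. Given a factored approximation $\widetilde G$ of $G(T,Y^N)$, set
\begin{equation}\label{postlr}
\widehat Y^N=Y^N-\sum_{j=1}^{2M^2}w_j\,\ee^{\sigma_jA}\,\widetilde G\,\ee^{\sigma_jA}.
\end{equation}

\section{Convergence analysis without a compatibility condition}\label{sec:conv}

\subsection{The main results}

Some statements use one or both of the heat kernel bounds
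\begin{align}
\|\Lambda\ee^{t\Lambda}w\|_\infty&\le Kt^{-1}\|w\|_\infty,\qquad t>0,\label{S}\\
\|\ee^{t\Lambda}w\|_\infty&\le K(1+t^{-K})\|w\|_1,\qquad t>0.\label{U}
\end{align}
They hold uniformly in $m$ for the finite difference Laplacian (Remark~\ref{rem:lap}).

\begin{hp}\label{hp}
There is $K\ge1$ such that $T,\ell,\ell'\le K$ and the following hold.
\begin{enumerate}[label=(\alph*)]
\item The operator $\Lambda$ has the form \eqref{markov}, and $K^{-1}\le d_i\le K$.
\item The function $f$ is $C^4$, and its derivatives of orders $0$ to $4$ are bounded by $K$. The same holds for $b$ and $q$ as functions of $t$, in the maximum norm.
\item The initial value satisfies $\|u^0\|_\infty+\|\dot u(0)\|_\infty\le K$.
\item The boundary values and the coefficient field satisfy
\[
\|\Gamma(b(t))\|_1+\|\Gamma(c)\|_1+\|c\|_\infty\le K,\qquad |Lc|\le K(1+k).
\]
\item Either $q=0$, or \eqref{S} holds.
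\end{enumerate}
\end{hp}

For a plain entrywise reaction we have $b=c=q=0$, so (d) and (e) are void. The value $f(t,c,0)$ is unrestricted. For the discrete Dirichlet Laplacian, (c) holds when $u^0$ samples a $C^2$ function with the prescribed boundary values.

From now on, $C$ denotes constants that depend only on $K$. Since $T$ enters only through $T\le K$, the next theorem applies at every grid point.

\begin{theorem}[Error formula for the Strang splitting]\label{main}
Under Assumption~\ref{hp}, write
\[
u^N-u(T)=\D\,G(T,u(T))+\mathcal R .
\]
Then, for every $N\ge1$:
\begin{enumerate}[label=(\roman*)]
\item $\|\mathcal R\|_2\le C\tau^2$ if $d_1=\dots=d_\ell$, in particular in the matrix case;
\item $\|\mathcal R\|_2\le C\tau^2(1+|\log\tau|)$ for arbitrary $d_i$;
\item $\|\mathcal R\|_\infty\le C\tau^2(1+|\log\tau|)$ for arbitrary $d_i$, if \eqref{S} and \eqref{U} hold.
\end{enumerate}
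In each case, the error $\widehat u^N-u(T)$ of the corrected output obeys the same bound as $\mathcal R$.
\end{theorem}

\begin{cor}[Exact order of the uncorrected method]\label{order}
Let Assumption~\ref{hp} hold with $d_1=\dots=d_\ell$, and put $g_T=G(T,u(T))$. For $0<\beta\le1$, with constants depending only on $K$, $T$ and $\beta$,
\begin{align}
\tau^2+\|u^N-u(T)\|_2&\asymp\tau^2\bigl(1+\|\A(I-\tau\A)^{-2}g_T\|_2\bigr),\label{two}\\
1+\sup_{N\ge1}\frac{\|u^N-u(T)\|_2}{(T/N)^{1+\beta}}&\asymp1+\sup_{s>0}\frac{\|g_T-E(s)g_T\|_2}{s^\beta}.\label{iff}
\end{align}
For $\beta=1$ the right-hand side of \eqref{iff} equals $1+\|\A g_T\|_2$. If moreover $b=q=0$ and $f(t,\cdot,0)=0$, then $\|u^N-u(T)\|_2\le C\tau^{3/2}$.
\end{cor}

Thus, for a family of such problems with common $K$ and $T$, the method is uniformly of order two at time $T$ if and only if $\|\A g_T\|_2$ is uniformly bounded.

\begin{cor}[Symmetric sub-Markov semigroups]\label{pde}
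Let $(\Omega,\mu)$ be a probability space with separable $L^2$. Let $\Lambda\le0$ be self-adjoint on $L^2$, and suppose that $0\le w\le1$ implies $0\le\ee^{t\Lambda}w\le1$. Let $b=c=q=0$, let $T$, $\ell$, $d_i$ and $f$ be as in Assumption~\ref{hp}, and let $u^0\in\operatorname{dom}\A$ satisfy $\|u^0\|_\infty+\|\A u^0\|_\infty\le K$. Then Theorem~\ref{main}(i),(ii) hold for the mild solution of \eqref{sys}. If the $d_i$ are equal, so do \eqref{two} and \eqref{iff}.
\end{cor}

This includes symmetric uniformly elliptic operators in divergence form with bounded measurable coefficients, on any bounded open set, with homogeneous Dirichlet or Neumann conditions. It also includes their fractional powers of order less than one. The constants do not depend on the domain, the dimension or the ellipticity ratio.

\begin{theorem}[Global error of the corrected low-rank splitting]\label{lr}
In the matrix case, let Assumption~\ref{hp} hold. Suppose that $\|Y^0-X^0\|_2\le\delta$, that $\|\widetilde G-G(T,Y^N)\|_2\le\tau$, and that
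\begin{equation}\label{loc}
\|\widetilde\Phi_n(Z)-\Phi_n(Z)\|_2\le K\tau(\tau^2+\varepsilon)\qquad\text{for }Z=E(\tau/2)Y^n,\quad 0\le n<N.
\end{equation}
Then
\[
\|\widehat Y^N-X(T)\|_2\le C(\tau^2+\delta+\varepsilon).
\]
\end{theorem}

Hypothesis \eqref{loc} is the local error bound of the midpoint BUG integrator with truncation to rank $r$ \cite[Theorem~1 and Remark~4]{BUG2}. That bound holds when the normal component of $G$ is at most $\varepsilon$ at matrices of rank $r$ and of the augmented rank $\widehat r\le2r$ near the solution of the substep. Its constant depends only on bounds for $G$, its Lipschitz constant, the third derivative of that solution and the step size. Assumption~\ref{hp} controls these independently of $m$.

\subsection{Proofs}

Put
\[
g(t)=G(t,u(t)),\qquad V_{ij}(t)=\frac{\partial f_i}{\partial u_j}(t,c,u(t)),\qquad \eta(t)=\min(t,T-t).
\]
We treat the error norms $p=2$ and $p=\infty$ together, using the exponents
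\[
(p',\alpha,\alpha')=(2,4,4/3)\quad\text{if }p=2,\qquad (p',\alpha,\alpha')=(1,\infty,1)\quad\text{if }p=\infty.
\]
In both cases $1/\alpha+1/\alpha'=1$ and $1/\alpha+1/p'=1/\alpha'$. When $p=\infty$ we assume \eqref{S} and \eqref{U}. For $\gamma\in\{p',\alpha,\alpha'\}$ we then have
\begin{equation}\label{an}
\|\A^jE(t)w\|_\gamma\le Ct^{-j}\|w\|_\gamma,\qquad 0\le j\le3.
\end{equation}
For $p=\infty$ this follows from \eqref{S}, the semigroup property and duality. For $p=2$ it follows from Cauchy's formula and Stein's theorem: for $1<\gamma<\infty$, a symmetric sub-Markov semigroup extends to a holomorphic family of contractions on $L^\gamma$ in the sector $|\arg t|<\frac\pi2(1-|2/\gamma-1|)$; see \cite[Chapter~III]{Stein} and \cite[Section~1.4]{Dav}.

Fix $\phi_T$ with $\|\phi_T\|_{p'}=1$, and define the adjoint solution by
\begin{equation}\label{adj}
-\dot\phi=\A\phi+\psi,\qquad \psi=V^\top\phi,\qquad \phi(T)=\phi_T.
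\end{equation}
Write $\phi(t)=E(T-t)\phi_T+\rho(t)$.

\subsubsection{Regularity in time}

\begin{lemma}\label{reg}
The functions $u$, $g$, $V$ and their first time derivatives are bounded by $C$ in the maximum norm. For $0<t<T$ and $j=1,2,3$,
\[
\|g^{(j)}\|_\alpha+\|V^{(j)}\|_\alpha\le Ct^{1-j},\qquad
\|\rho^{(j)}\|_{\alpha'}\le C\eta^{1-j},\qquad
\|\phi\|_{p'}+(T-t)\|\A\phi\|_{p'}\le C.
\]
If $p=\infty$, then also $\|\phi(t)\|_\infty\le C(T-t)^{-K}$.
\end{lemma}

\begin{proof}
Let $\Theta=t\partial_t$ and $(E*F)(t)=\int_0^tE(t-s)F(s)\dd s$. Rescaling the integral to $[0,1]$ shows that
\[
\Theta(E*F)=E*F+(\Theta E)*F+E*(\Theta F),
\]
and this identity holds for any smooth kernel in place of $E$. By \eqref{an}, the operators $\Theta^jE(t)$ are uniformly bounded. Hence
\begin{equation}\label{theta}
\|\Theta^j(E*F)(t)\|_\gamma\le C\sum_{i=0}^j\int_0^t\|\Theta^iF(s)\|_\gamma\dd s,\qquad 0\le j\le3.
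\end{equation}

\emph{The forward problem.} Since $\int_0^t\ee^{s\Lambda}k\dd s=1-\ee^{t\Lambda}1\le1$, the integral
\[
\widetilde b(t)=\int_0^\infty\ee^{s\Lambda}\bigl(kb(t)\bigr)\dd s
\]
converges absolutely. It satisfies $\Lambda\widetilde b=-kb$, and its time derivatives up to order four are bounded by $K$. The function $y=\dot u-\partial_t\widetilde b$ therefore solves
\[
y=E(t)y(0)+E*F,\qquad F=\dot g-\partial_t^2\widetilde b.
\]
Pointwise, $|F|\le C(1+|y|)$. Gronwall's inequality and Assumption~\ref{hp}(c) give $\|y\|_\infty\le C$, which proves the first assertion. With this bound, the chain rule yields
\[
|\Theta^jF|\le C\Bigl(1+\sum_{i=1}^{j}|\Theta^iy|\Bigr),\qquad j=1,2.
\]
By \eqref{theta} and Gronwall's inequality, $\|\Theta y\|_\alpha+\|\Theta^2y\|_\alpha\le C$. Thus $\|u^{(j)}\|_\alpha\le Ct^{1-j}$ for $j=1,2,3$. The chain rule gives the same bounds for $g$ and $V$.

\emph{The adjoint problem.} Now let $\sigma=T-t$ and $\Theta=\sigma\partial_\sigma$. Put $y(\sigma)=\phi(T-\sigma)$, $B(\sigma)=V(T-\sigma)^\top$ and $F=By$. Then $y=E(\sigma)\phi_T+E*F$. As $B$ and $\Theta B$ are bounded in the maximum norm, \eqref{theta} and Gronwall's inequality give $\|y\|_{p'}+\|\Theta y\|_{p'}\le C$. Together with \eqref{adj}, this proves the bounds for $\phi$ and $\A\phi$.

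Let $\omega(\sigma)=T/(T-\sigma)\ge1$. The forward estimates give $\|\Theta^jB\|_\alpha\le C\omega^{j-1}$ for $j=2,3$. By H\"older's inequality,
\[
\|\Theta^2F\|_{\alpha'}\le C\bigl(\omega+\|\Theta^2y\|_{\alpha'}\bigr),\qquad
\|\Theta^3F\|_{\alpha'}\le C\bigl(\omega^2+\|\Theta^2y\|_{\alpha'}+\|\Theta^3y\|_{\alpha'}\bigr).
\]
Since $\omega$ is increasing, \eqref{theta} and Gronwall's inequality yield $\|\Theta^jF\|_{\alpha'}\le C\omega^{j-1}$ for $j=1,2,3$. One more application of \eqref{theta} gives $\|\Theta^j(E*F)\|_{\alpha'}\le C\sigma\omega^{j-1}$. Hence $\|\rho^{(j)}\|_{\alpha'}\le C(\omega/\sigma)^{j-1}$, and $\omega/\sigma=1/t+1/\sigma\le2/\eta$.

Finally, let $p=\infty$ and expand $y$ in its Neumann series. The $n$th term is an integral over a simplex of volume $\sigma^n/n!$. Its integrand contains $n$ factors $B$ and $n+1$ semigroup factors, one of which has time at least $\sigma/(n+1)$. Apply \eqref{U} to that factor and contractivity to the others. This gives
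\[
\|y(\sigma)\|_\infty\le C\sigma^{-K}\sum_{n\ge0}\frac{(C\sigma)^n(n+1)^K}{n!}\le C\sigma^{-K}.\qedhere
\]
\end{proof}

\subsubsection{A substitute for the compatibility condition}

Put $z=(c,u)$ and $W=1+k+\Gamma(z)$. The function $W$ need not be uniformly bounded, even in $L^1$, but its heat potential is.

\begin{lemma}\label{pot}
Let $F$ be bounded by $K$ together with its first and second derivatives. Then, for $0\le t\le T$ and each $i$,
\begin{gather}
|LF(z)|+|\Lambda F(z)|\le CW,\label{chain}\\
\Bigl\|\int_0^t\ee^{(t-s)d_i\Lambda}W(s)\dd s\Bigr\|_\infty\le C,\label{potential}\\
\|\Gamma(z(t))\|_1+\ip{k}{|u(t)-b(t)|^2}\le C.\label{energy}
\end{gather}
\end{lemma}

\begin{proof}
Equation \eqref{sys} can be written as
\begin{equation}\label{Lu}
Lu_i=k(u_i-b_i)+(\dot u_i-g_i)/d_i.
\end{equation}
By Lemma~\ref{reg} and Assumption~\ref{hp}(d), $|Lz|\le C(1+k)$. Since $a\ge0$, Taylor's formula applied to each difference in \eqref{markov} gives $|LF(z)|\le C(|Lz|+\Gamma(z))$. This proves \eqref{chain}.

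By \eqref{rules}, $\Gamma(z)=\Lambda|z|^2+k|z|^2-2z\cdot Lz$. Hence, for some $C_0$ depending only on $K$,
\[
W\le\Lambda|z|^2+C_0(1+k)=C_0+\Lambda h,\qquad h=|z|^2-C_0 .
\]
Both $h$ and $\dot h$ are bounded, and
\[
d_i\int_0^t\ee^{(t-s)d_i\Lambda}\Lambda h(s)\dd s=\ee^{td_i\Lambda}h(0)-h(t)+\int_0^t\ee^{(t-s)d_i\Lambda}\dot h(s)\dd s.
\]
Positivity of the semigroup now gives \eqref{potential}.

Finally, testing \eqref{Lu} with $u_i-b_i$ and using \eqref{rules} yields
\[
\tfrac12\|\Gamma(u_i)\|_1+\ip{k}{(u_i-b_i)^2}\le C+\tfrac12\|\Gamma(u_i)\|_1^{1/2}\|\Gamma(b_i)\|_1^{1/2}.
\]
Young's inequality and Assumption~\ref{hp}(d) give \eqref{energy}.
\end{proof}

Define the sawtooth function $\kappa$ by $\kappa(t)=t-t_n$ on $[t_n,s_n)$ and $\kappa(t)=t-t_{n+1}$ on $[s_n,t_{n+1}]$. It satisfies $|\kappa(t)|\le\min(\tau,T-t)$. The next estimate takes the place of \eqref{comp}.

\begin{lemma}\label{dual}
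The quantity
\[
\mathcal I=\int_0^T|\kappa(t)|\,\|\dot\psi+\A\psi\|_1\dd t
\]
satisfies $\mathcal I\le C\tau(1+|\log\tau|)$. If $p=2$ and the $d_i$ are equal, then $\mathcal I\le C\tau$.
\end{lemma}

\begin{proof}
We have $\psi_j=\sum_iV_{ij}\phi_i$. By \eqref{rules} and \eqref{adj},
\begin{equation}\label{product}
(\dot\psi+\A\psi)_j=\sum_i\Bigl[(\dot V_{ij}\phi_i-V_{ij}\psi_i)+(d_j-d_i)V_{ij}\Lambda\phi_i+d_j\phi_iLV_{ij}+d_j\Gamma(V_{ij},\phi_i)\Bigr].
\end{equation}
We estimate the four terms in turn, writing $\sigma=T-t$.

The first term is bounded in $L^1$ and contributes at most $C\tau$ to $\mathcal I$. The second vanishes if the $d_i$ are equal. Otherwise its $L^1$ norm is at most $C/\sigma$, and it contributes at most $C\tau(1+|\log\tau|)$.

By \eqref{chain}, the third term is bounded pointwise by $CW|\phi_i|$. Variation of constants gives
\[
|\phi_i(s)|\le\ee^{(T-s)d_i\Lambda}|\phi_i(T)|+\int_s^T\ee^{(t-s)d_i\Lambda}|\psi_i(t)|\dd t.
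\]
Self-adjointness and \eqref{potential} therefore imply
\begin{equation}\label{Wphi}
\int_0^T\ip{W}{|\phi_i|}\dd s\le C\Bigl(\|\phi_T\|_1+\int_0^T\|\psi\|_1\dd t\Bigr)\le C.
\end{equation}
So the third term contributes at most $C\tau$.

For the fourth term we use $|V_{ij}(y)-V_{ij}(x)|\le C|z(y)-z(x)|$. If $p=2$, then the Cauchy--Schwarz inequality, \eqref{energy} and \eqref{rules} give
\[
\|\Gamma(V_{ij},\phi_i)\|_1\le C\|\Gamma(\phi_i)\|_1^{1/2}\le C\ip{-\Lambda\phi_i}{\phi_i}^{1/2}\le C\sigma^{-1/2}.
\]
This is integrable, so the contribution is at most $C\tau$.

If $p=\infty$, we introduce
\[
S=\sum_{x,y}\mu(x)a(x,y)\frac{(\phi_i(y)-\phi_i(x))^2}{1+|\phi_i(x)|+|\phi_i(y)|}
\]
and $\zeta(\xi)=\operatorname{sign}(\xi)\log(1+|\xi|)$. Between $\phi_i(x)$ and $\phi_i(y)$, the derivative $\zeta'$ is at least the reciprocal of the denominator in $S$. Since $k\phi_i\zeta(\phi_i)\ge0$, Lemma~\ref{reg} gives
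\[
S\le\ip{\Gamma(\phi_i,\zeta(\phi_i))}{1}\le-2\ip{\Lambda\phi_i}{\zeta(\phi_i)}\le C\sigma^{-1}\log(2+1/\sigma).
\]
Thus $\int_0^T|\kappa|S\dd t\le C\tau(1+|\log\tau|)^2$. The Cauchy--Schwarz inequality and the symmetry of $\mu(x)a(x,y)$ yield
\[
\|\Gamma(V_{ij},\phi_i)\|_1\le C\ip{\Gamma(z)}{1+2|\phi_i|}^{1/2}S^{1/2}.
\]
By \eqref{energy} and \eqref{Wphi}, $\int_0^T|\kappa|\ip{\Gamma(z)}{1+2|\phi_i|}\dd t\le C\tau$. The Cauchy--Schwarz inequality in time now bounds the contribution by $C\tau(1+|\log\tau|)$.
\end{proof}

\subsubsection{The error of the full-rank splitting}

Let $U(t)$ start from $u^0$, solve the linear subproblem between the points $s_n$, and jump according to $U(s_n^+)=\Phi_n(U(s_n^-))$. Then $U(t_n)=u^n$. The error $e=U-u$ satisfies
\begin{equation}\label{err}
e(0)=0,\qquad \dot e=\A e-g\quad(t\ne s_n),
\end{equation}
and has the jumps $J_n=U(s_n^+)-U(s_n^-)$.

For a function $h$ that is $C^1$ apart from jumps at the $s_n$, integration by parts on each half step gives
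\begin{equation}\label{peano}
\Q(h):=\tau\sum_{n=0}^{N-1}\frac{h(s_n^-)+h(s_n^+)}2-\int_0^Th\dd t=\int_0^T\kappa\,h'\dd t.
\end{equation}
Here $h'$ is the classical derivative away from the jumps. The same identity holds on each step separately.

\begin{lemma}\label{first}
We have $\sup_t\|e(t)\|_\infty\le C\tau$ and $\|\D w\|_p\le C\tau\|w\|_p$ for all $w$.
\end{lemma}

\begin{proof}
Fix $t$ and put $F(s)=E(t-s)g(s)$. We claim that
\begin{equation}\label{quad1}
\Bigl\|\tau\sum_{s_n<t}F(s_n)-\int_0^tF(s)\dd s\Bigr\|_\infty\le C\tau .
\end{equation}
At most two steps that start before $t$ are not contained in $[0,t-\tau]$. They contribute $O(\tau)$, because $F$ is bounded. On the other steps we treat the two parts of $g=f(t,z)+q$ separately.

For the part $f(t,z)$, estimate \eqref{chain} gives $|F_i'(s)|\le C\ee^{(t-s)d_i\Lambda}W(s)$ pointwise. Its contribution is $O(\tau)$ by \eqref{peano} and \eqref{potential}. For the part $q$, if present, \eqref{S} gives $\|F''(s)\|_\infty\le C(t-s)^{-2}$. The error of the midpoint rule is then at most $C\tau^2\int_\tau^\infty s^{-2}\dd s=C\tau$. This proves \eqref{quad1}.

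The last argument, applied to a constant source, also bounds $\D$ for $p=\infty$. For $p=2$ that bound follows from \eqref{D} and \eqref{chi}.

Since $G$ is bounded and Lipschitz continuous, $\|J_n-\tau g(s_n)\|_\infty\le C\tau(\tau+\|e(s_n^-)\|_\infty)$. Variation of constants in \eqref{err}, together with \eqref{quad1}, gives
\[
\|e(t^-)\|_\infty\le C\tau+C\tau\sum_{s_n<t}\|e(s_n^-)\|_\infty .
\]
The discrete Gronwall inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $Z$ solve the reaction subproblem on $[t_n,t_{n+1}]$ with $Z(t_n)=U(s_n^-)$. Its first three derivatives are bounded in the maximum norm. Put $\bar e_n=\frac12(e(s_n^-)+e(s_n^+))$. Then
\[
J_n=\tau G(s_n,Z(s_n))+O(\tau^3),\qquad Z(s_n)=u(s_n)+\bar e_n+O(\tau^2).
\]
By Lemma~\ref{first} and Taylor's formula,
\[
J_n=\tau g(s_n)+\tau V(s_n)\bar e_n+O(\tau^3)
\]
in the maximum norm. Away from the jumps, \eqref{adj} and \eqref{err} give
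\[
\frac{\mathrm d}{\mathrm dt}\ip e\phi=-\ip g\phi-\ip e\psi,\qquad
\frac{\mathrm d}{\mathrm dt}\ip e\psi=\ip{e}{\dot\psi+\A\psi}-\ip{Vg}{\phi}.
\]
Integrating the first identity and adding the jumps, we obtain
\[
\ip{e(T)}{\phi_T}=\Q\bigl(\ip g\phi\bigr)+\Q\bigl(\ip e\psi\bigr)+O(\tau^2).
\]
Decompose
\[
\ip g\phi=\ip{g(T)}{E(T-t)\phi_T}+h,\qquad
h(t)=\ip{g(t)-g(T)}{E(T-t)\phi_T}+\ip{g(t)}{\rho(t)}.
\]
The functional $\Q$ maps the first summand to $\ip{\D g(T)}{\phi_T}$. Applying \eqref{peano} to the remaining terms gives
\begin{equation}\label{identity}
\ip{\mathcal R}{\phi_T}=\int_0^T\kappa H\dd t+\int_0^T\kappa\,\ip{e}{\dot\psi+\A\psi}\dd t+O(\tau^2),
\qquad H=h'-\ip{Vg}{\phi}.
\end{equation}
By Lemma~\ref{first}, the second integral is at most $C\tau\mathcal I$ in absolute value.

It remains to estimate the first integral. We use Lemma~\ref{reg}, \eqref{an}, the bound $\|g(t)-g(T)\|_\infty\le C(T-t)$, and H\"older's inequality with exponents $\alpha$ and $\alpha'$. Leibniz' rule then gives
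\[
|h^{(j)}|\le C\eta^{1-j}\quad(j=1,2,3),\qquad
\Bigl|\frac{\mathrm d^j}{\mathrm dt^j}\ip{Vg}{\phi}\Bigr|\le C\eta^{-j}\quad(j=0,1,2).
\]
Hence $|H|\le C$ and $|H''|\le C\eta^{-2}$. The first and last steps thus contribute $O(\tau^2)$ to $\int\kappa H$, which settles the case $N\le2$.

The function $\kappa_1=\kappa^2/2-\tau^2/24$ is a continuous primitive of $\kappa$ with mean zero on every step. It therefore has a primitive $\kappa_2=O(\tau^3)$ that vanishes at all grid points. For $N\ge3$, two integrations by parts give
\[
\int_\tau^{T-\tau}\kappa H\dd t=\bigl[\kappa_1H\bigr]_\tau^{T-\tau}+\int_\tau^{T-\tau}\kappa_2H''\dd t=O(\tau^2).
\]
We conclude that $|\ip{\mathcal R}{\phi_T}|\le C\tau^2+C\tau\mathcal I$. Taking the supremum over $\phi_T$ and using Lemma~\ref{dual} proves (i)--(iii).

Finally, $\widehat u^N-u(T)=\mathcal R+\D\bigl(g(T)-G(T,u^N)\bigr)$. The last term is $O(\tau^2)$ by Lemma~\ref{first}.
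\end{proof}

\subsubsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{order}]
In this proof, constants may also depend on $T$ and $\beta$. Put $\theta(\tau)=\|\chi(-\tau\A)g_T\|_2$. By \eqref{chi}, $\tau\chi(\tau\lambda)\ee^{-T\lambda}\le C\tau^2$ for all $\lambda\ge0$. Theorem~\ref{main}(i) and \eqref{D} thus give
\[
\bigl|\,\|u^N-u(T)\|_2-\tau\theta(\tau)\bigr|\le C\tau^2 .
\]
The spectral theorem and \eqref{chi} yield \eqref{two}. Since $\chi(\xi)\le C(1-\ee^{-\xi})$, the left-hand side of \eqref{iff} is bounded by a multiple of the right-hand side.

For the converse, let $0<s\le T$ and $\tau_j=2^{-j}T$. For all $\lambda\ge0$,
\[
(1-\ee^{-s\lambda})^2\le C\sum_{j:\,\tau_j\le s}\chi(\tau_j\lambda)^2 .
\]
Indeed, if $s\lambda\le1$, the term with $s/2<\tau_j\le s$ suffices. Otherwise the term with $1/2<\tau_j\lambda\le1$ does. It follows that
\[
\|g_T-E(s)g_T\|_2^2\le C\sum_{j:\,\tau_j\le s}\theta(\tau_j)^2\le Cs^{2\beta}\sup_j\tau_j^{-2\beta}\theta(\tau_j)^2 .
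\]
For $s>T$ we use $\|g_T\|_2\le C$. This proves \eqref{iff}. For $\beta=1$, note that $(1-\ee^{-s\lambda})/s$ increases to $\lambda$ as $s$ decreases to zero.

Under the additional hypotheses we have $|g|\le C|u|$ and $\Gamma(g)\le C\Gamma(z)$. So \eqref{energy} gives $\ip{-\A g_T}{g_T}\le C$. Since $\chi(\xi)\le C\xi^{1/2}$, we get $\|\D g_T\|_2\le C\tau^{3/2}$, with a constant that depends only on $K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{pde}]
For $h>0$ put $\Lambda_h=(\ee^{h\Lambda}-I)/h$. Then $\|\Lambda_hu^0\|_\infty\le\|\Lambda u^0\|_\infty$. Choose conditional expectations $\Pi_j$ onto finite partitions such that $\Pi_j\to I$ strongly in $L^2$ and $\|\Pi_ju^0-u^0\|_\infty\to0$. On the range of $\Pi_j$, the operator $\Pi_j\Lambda_h\Pi_j$ has the form \eqref{markov}. Moreover,
\[
\|\Pi_j\Lambda_h\Pi_ju^0\|_\infty\le\|\Lambda u^0\|_\infty+2h^{-1}\|\Pi_ju^0-u^0\|_\infty .
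\]
For fixed $h$ and large $j$, Theorem~\ref{main} therefore applies to this operator and the initial value $\Pi_ju^0$, with constants independent of $h$ and $j$.

Let first $j\to\infty$ and then $h\to0$. In both limits the semigroups converge strongly. As $G$ is Lipschitz continuous on $L^2$, the mild solutions converge by Gronwall's inequality. So do $u^N$ and the correction terms, and the bounds pass to the limit. The proofs of \eqref{two} and \eqref{iff} use only these bounds and the spectral theorem.
\end{proof}

\subsubsection{The error of the low-rank splitting}

\begin{proof}[Proof of Theorem~\ref{lr}]
In the norm $\|\cdot\|_2$, the semigroup is contractive and $\Phi_n$ has Lipschitz constant $\ee^{C\tau}$. By \eqref{loc},
\[
\|Y^{n+1}-X^{n+1}\|_2\le\ee^{C\tau}\|Y^n-X^n\|_2+K\tau(\tau^2+\varepsilon),
\]
so that $\|Y^N-X^N\|_2\le C(\tau^2+\delta+\varepsilon)$.

Let $\widetilde\D=\sum_jw_jE(\sigma_j)$ and $\lambda\ge0$. On an interval $[s_*,2s_*]$, interpolation of $s\mapsto\ee^{-\lambda s}$ at $M$ Chebyshev nodes has error at most
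\[
2\Bigl(\frac{s_*}4\Bigr)^M\frac{\lambda^M\ee^{-\lambda s_*}}{M!}\le2\cdot4^{-M}\le2\tau^2.
\]
The total variation of $\nu$ is $2T$. On the omitted interval $[0,4^{-M}T]$ it is at most $3\cdot4^{-M}T$. By the spectral theorem, $\widetilde\D-\D$ has operator norm at most $7T\tau^2$. Now write
\[
\widehat Y^N-\widehat X^N=(Y^N-X^N)+\D\bigl(G(T,X^N)-\widetilde G\bigr)+(\D-\widetilde\D)\widetilde G ,
\]
where $\widehat X^N$ is the corrected output \eqref{post}. We have $\|\widetilde G\|_2\le C$ and $\|G(T,X^N)-\widetilde G\|_2\le\tau+C\|Y^N-X^N\|_2$. With Lemma~\ref{first}, each of the three terms is at most $C(\tau^2+\delta+\varepsilon)$. Theorem~\ref{main}(i) completes the proof.
\end{proof}

\subsection*{Implementation and scope}

The correction \eqref{postlr} needs one evaluation of $G$, to accuracy $\tau$ only, and $O(\log^2(2+1/\tau))$ exponential actions on its factors. The result can be truncated to rank $r$ by a singular value decomposition. By the triangle inequality, the error is then at most twice the bound of Theorem~\ref{lr} plus the best rank-$r$ approximation error of $X(T)$.

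\begin{Remark}
If $f$ is merely $C^4$, as for a cubic reaction, and the exact solution is bounded, one multiplies $f$ by a cutoff that equals one near the range of the solution. By Lemma~\ref{first}, this does not change the full-rank method for small $\tau$. In Theorem~\ref{lr} the cutoff is part of the method, since low-rank truncation does not control the maximum norm.
\end{Remark}

\begin{Remark}\label{rem:lap}
Let $A=(m+1)^2\operatorname{tridiag}(1,-2,1)$ and $s=(m+1)^2t$. After odd periodic extension, $tA\ee^{tA}$ is the convolution with symbol $F(\xi)=-4s\sin^2(\xi/2)\ee^{-4s\sin^2(\xi/2)}$. By Carlson's inequality, the $\ell^1$ norm of its kernel is at most a multiple of $\|F\|_{L^2}+(\|F\|_{L^2}\|F'\|_{L^2})^{1/2}$, which is bounded uniformly in $s$. The sine expansion gives $m|(\ee^{tA})_{ij}|\le2\sum_{n\ge1}\ee^{-4n^2t}\le t^{-1/2}$. Hence \eqref{S} and \eqref{U} hold for $X\mapsto AX+XA$, uniformly in $m$. The grid coordinates satisfy the conditions on $c$ in Assumption~\ref{hp}(d).
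\end{Remark}

\begin{Remark}
In \cite[Theorem~1]{SG} the low-rank error appears as $\tau\varepsilon$. The factor $\tau$ cannot be retained. Take $A=0$, $X^0=\operatorname{diag}(1,0)$, $G\equiv\operatorname{diag}(0,\varepsilon)$ and $r=1$. Every rank-one matrix then has Frobenius distance at least $\min(1,\varepsilon T)$ from $X(T)$, whatever the step size.
\end{Remark}

\section{Model problems}\label{sec:ex}

The following problems are treated analytically. We take $T=1$, $d_i=1$ and $b=c=q=0$, and quadratic reactions are understood to be cut off for large arguments.

\subsection{Sharp rates for the uncorrected method}

\subsubsection{Case 1: A reaction that does not vanish on the boundary}

Let $\Lambda$ be the Dirichlet Laplacian on $(0,1)$, let $f=f(u)$ be scalar, and let $f$ and $u^0$ be as in Corollary~\ref{pde}. Since $u(T)\in H^2\cap H^1_0$, also $f(u(T))-f(0)\in H^2\cap H^1_0$. The error is therefore $f(0)\D1+O(\tau^2)$. Expanding the constant function in sines gives
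\[
\|\chi(-\tau\Lambda)1\|_2^2=\sum_{n\text{ odd}}\frac{8}{\pi^2n^2}\chi(\tau\pi^2n^2)^2 .
\]
This is a Riemann sum in $\xi=\pi n\sqrt\tau$, and we obtain
\[
\lim_{\tau\to0}\frac{\|u^N-u(T)\|_2}{\tau^{5/4}}=|f(0)|\Bigl(\frac4\pi\int_0^\infty\frac{\chi(\xi^2)^2}{\xi^2}\dd\xi\Bigr)^{1/2}.
\]
The upper bounds of order arbitrarily close to $5/4$ in \cite{EO1} thus become an asymptotic equality. Its constant depends on the nonlinearity only through $f(0)$.

\subsubsection{Case 2: Order reduction without a boundary}

Let $\tau\le1/2$, $\Omega=\{1,2,3\}$, $\mu=(\frac{1-\tau}2,\tau,\frac{1-\tau}2)$ and $k=0$. Let $\mu(x)a(x,y)$ equal one if $|x-y|=1$ and zero otherwise. The vectors $v=(1,0,-1)$ and $w=(\tau,\tau-1,\tau)$ are eigenvectors of $-\Lambda$, with eigenvalues $2/(1-\tau)$ and $2/(\tau(1-\tau))$. Moreover, $v^2=1-\tau+w$ and $\|w\|_2^2=\tau(1-\tau)$.

Take $f(u)=(0,u_1^2)$ and $u^0=(v,0)$. Assumption~\ref{hp} holds with $K$ independent of $\tau$, and $g_T=(0,\ee^{-4/(1-\tau)}v^2)$. By \eqref{D}, $\|\D g_T\|_2\asymp\tau^{3/2}$. Hence the exponent $3/2$ in Corollary~\ref{order} is optimal.

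\subsection{The role of the hypotheses}\label{sec:nec}

\subsubsection{The sign condition}

Consider \eqref{eq} with
\[
A=-\lambda\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad X^0=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad f(x)=x^2 .
\]
The matrix $A$ is symmetric and negative semidefinite, its row sums are negative, and $\A X^0=0$. Only the sign of the off-diagonal entries is wrong.

Fix a small $\tau$ and let $\lambda\to\infty$. Then $E(t)$ tends to the orthogonal projection onto $X^0$ for $t>0$, and $\D\to0$. Since $E(t)f(X^0)=\ee^{-4\lambda t}f(X^0)$, Gronwall's inequality gives $X(T)\to X^0$. The Strang iterates tend to $\xi_nX^0$, where $\xi_0=1$ and
\[
\xi_{n+1}=\frac12\Bigl(\frac{\xi_n}{1-\tau\xi_n}+\frac{\xi_n}{1+\tau\xi_n}\Bigr)=\frac{\xi_n}{1-\tau^2\xi_n^2}\ge\xi_n+\tau^2 .
\]
In the limit, $\|\mathcal R\|_2\ge\tau$. Stability and parabolic smoothing alone therefore do not imply \eqref{intro}.

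\subsubsection{The initial value}

Let $\Omega$ consist of two points of equal weight, with $k=0$ and $a=1/(2\tau)$. Take $f(u)=(0,u_1^2)$, $u_1^0=(1,-1)$ and $u_2^0=0$. All parts of Assumption~\ref{hp} hold uniformly in $\tau$, except the bound on $\dot u(0)$.

Here $u_1(t)^2=\ee^{-2t/\tau}$ is constant in space, so $\D g_T=0$. The method integrates this function by the midpoint rule, and hence
\[
\|\mathcal R\|_2=(1-\ee^{-2/\tau})\chi(2)\,\tau .
\]
Thus the bound on $\dot u(0)$ cannot simply be omitted.

\section*{Conclusion}

For symmetric Markov diffusion with a smooth pointwise reaction and bounded $u(0)$ and $\dot u(0)$, the order reduction of Strang splitting is one explicit term, determined by the reaction at the output time. Removing that term gives order two in $L^2$, up to a logarithm if the diffusion constants differ, and leaves the rank-preserving stiff substeps untouched. The analysis does not cover nonsymmetric operators, discretizations that violate the sign conditions, or nonlocal reactions such as the Riccati term. The smallness of the low-rank error $\varepsilon$ remains a hypothesis, as in \cite{OPW,SG}. We do not know whether the logarithms in Theorem~\ref{main}(ii),(iii) are necessary.

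\end{document}
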